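# TRIANGULATED PRECONDITIONERS WITH POLYLOGARITHMIC ITERATION COUNT FOR KKT SYSTEMS OF NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the preconditioned conjugate gradient (PCG) method can solve the KKT systems of min cost flow problems when the preconditioner must be as easy to factor as a tree. Consider any connected network with $m$ arcs whose weights have ratio at most $U$. We prove that it has a positive definite preconditioner, supported on a triangulated graph with cliques of at most six nodes, for which PCG in exact arithmetic reaches accuracy $\varepsilon$ in $O(\log^{\gamma}(2mU)\log(2/\varepsilon))$ iterations, where $\gamma$ is an absolute constant. The best published bound known to us for supports with bounded cliques is about the cube root of the size of the network. We show that no analysis based on one spectral interval and its outliers can improve that exponent; our preconditioner uses five widely separated intervals. Its support has the nodes of the network but is not in general a subgraph of it. The construction is randomized and takes time polynomial in $m$ and $U$.

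**Key words.** min cost flow problems, interior point algorithms, preconditioned conjugate gradient method, triangulated graphs, eigenvalue clustering

**AMS subject classifications.** 65F08, 65F10, 90C51, 05C50

## 1. Introduction.

Let $G$ be a connected directed graph with $n\ge2$ nodes, $m$ arcs, and node-arc incidence matrix $E$. The min cost flow problem on $G$ is $\min\{cx: Ex=b,\ 0\le x\le u\}$. An interior point method for this problem spends most of its time on the KKT systems

$$M\,\Delta y=d,\qquad M=E\Theta E^T, \tag{1.1}$$

where $\Theta$ is a positive diagonal matrix that changes at each iteration. Thus $M$ is a weighted Laplacian of $G$.

Since the Cholesky factor of $M$ may be dense, (1.1) is often solved by the PCG method. Resende and Veiga [11] used as preconditioner the Laplacian of a maximum-weight spanning tree. Frangioni and Gentile [4] observed that the absence of fill-in, which makes trees attractive, is shared by all *triangulated* (chordal) graphs [12]. They introduced the *brother-connected trees* (BCTs): a BCT of depth 1 is a tree, and one of depth $h+1$ is a tree in which disjoint sets of brothers are joined by BCTs of depth at most $h$. In their experiments BCTs of depth 2 beat trees on some networks. This raises the question of how much a triangulated preconditioner with small cliques can achieve in the worst case.

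The strongest published guarantee that we know is for trees. Low-stretch spanning trees give $m^{1/2+o(1)}$ iterations, as noted by Boman and Hendrickson [2]. By counting outlying eigenvalues, Spielman and Woo [15] improved this to $m^{1/3}$ up to logarithmic factors, and sparsification [13] replaces $m$ with $n$. Laplacian systems can be solved in nearly linear time by other means, such as recursive preconditioning [14] and sparse approximate Cholesky factors [5, 6]. Those methods give up the exact factorization of one matrix with small cliques.

Our aim is to show that this sacrifice is not needed to obtain a polylogarithmic iteration count. We construct one fixed preconditioner, with cliques of at most six nodes, for which the number of PCG iterations is polylogarithmic in $m$ and in the ratio $U$ between the largest and smallest weights. Its relative condition number is polynomially large, and on some networks it must be. The convergence comes from gaps in the spectrum.

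The result concerns what triangulated preconditioners can do, and it is not a practical algorithm. Unlike those of [4], our preconditioner need not be a Laplacian, and its support need not be a subgraph of $G$. The exponent of the logarithm is large, exact arithmetic is assumed, and the construction takes time polynomial in $m$ and $U$.

The paper is organized as follows. Section 2 states the theorem and explains the role of the gaps. Section 3 finds spare nodes in the network. Section 4 constructs a multilevel basis, and section 5 makes it sparse. Section 6 assembles the preconditioner, and section 7 lists open questions.

## 2. Preconditioners with separated scales.

We scale $\Theta$ so that its smallest diagonal entry is 1, and set $N=2mU$ and $\ell=\lceil\log_2N\rceil$. We write $a\lesssim b$ if $a\le \gamma\ell^{\gamma}b$ for an absolute constant $\gamma$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A positive number is *polynomially bounded* if it lies between $N^{-O(1)}$ and $N^{O(1)}$. We identify a symmetric matrix with its quadratic form, so that $M(x)=x^TMx$. The eigenvalues of $P$ *relative to* $M$ are those of $M^{-1}P$.

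THEOREM 2.1. *For every connected $G$ and positive diagonal $\Theta$, there is a symmetric positive definite $n\times n$ matrix $P$ with the following properties. In* (ii) *and* (iii)*, the row and column of any one node are deleted from both $M$ and $P$.*

(i) *The off-diagonal nonzeros of $P$ lie in a triangulated graph $S$ whose cliques have at most six nodes. The graph $S$ is contained in a BCT of depth $O(\log n)$ of the complete graph on the nodes of $G$.*

(ii) *The eigenvalues of $P^{-1}M$ are polynomially bounded. All but at most ten of them lie in five intervals $[a_t,b_t]$ with $b_t\lesssim a_t$.*

(iii) *In exact arithmetic, PCG reduces the $M$-norm of the error by a factor $\varepsilon\in(0,1)$ in $\lesssim\log(2/\varepsilon)$ iterations, each costing $O(m)$ operations.*

*Such a matrix can be computed, with probability at least $1/2$, in $N^{O(1)}$ real arithmetic operations.*

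By (i), $P$ can be factored and systems with $P$ can be solved in $O(n)$ operations. Part (iii) then follows from (ii) and the next lemma, with $J\le15$. The use of products of Chebyshev polynomials is classical [1]. So is the design of preconditioners with few eigenvalue clusters; see, e.g., [9].

LEMMA 2.2. *Suppose that the spectrum of $P^{-1}M$ lies in $J$ intervals $[a_j,ca_j]$, where $c>1$, $0<a_1\le\dots\le a_J$, and $ca_J/a_1\le\kappa$ with $\kappa\ge3$. Then $O(\sqrt c\,\ln\kappa)^J\ln(2/\varepsilon)$ PCG iterations suffice.*

*Proof.* We need a polynomial of that degree which equals 1 at 0 and has modulus at most $\varepsilon$ on the spectrum. Let $p_j$ be the Chebyshev polynomial of degree $d_j$ for the $j$th interval, normalized by $p_j(0)=1$. Its modulus is at most $2e^{-2d_j/\sqrt c}$ on that interval, at most 1 on $[0,ca_j]$, and at most $\kappa^{d_j}$ on $[0,ca_J]$. Hence $\prod_jp_j$ works with

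$$d_j=\Big\lceil\tfrac{\sqrt c}{2}\Big(\ln\tfrac2\varepsilon+\ln\kappa\sum_{i<j}d_i\Big)\Big\rceil. \qquad\square$$

The intervals will come from adding forms with very different weights. Each form then has to approximate $M$ only on the common kernel of the heavier ones.

LEMMA 2.3. *Let $Q$ be positive definite and $0\le P_t\le\Lambda Q$ for $t=1,\dots,5$. Set $W_0=\mathbb R^n$ and $W_t=W_{t-1}\cap\ker P_t$. Suppose that $W_5=\{0\}$ and that, on $W_{t-1}$, the nonzero eigenvalues of $P_t$ relative to $Q$ lie in $[1/c,c]$. If $K_t\ge100\Lambda cK_{t+1}>0$ and $\Lambda,c\ge1$, then the eigenvalues of $\sum_tK_tP_t$ relative to $Q$ lie in $\bigcup_t[K_t/(4c),4cK_t]$.*

*Proof.* Write $x=\sum_tx_t$, where $x_t$ lies in the $Q$-orthogonal complement of $W_t$ in $W_{t-1}$. Let $a_t=(K_tP_t(x_t))^{1/2}$ and $b_t=(K_tP_t(x))^{1/2}$. We have $P_t(x_s)=0$ for $s>t$, and $K_tP_t(x_s)\le a_s^2/100$ for $s<t$. Thus $|b_t-a_t|\le\frac1{10}\sum_{s<t}a_s$, so $|b-a|\le|a|/2$ in the Euclidean norm. Therefore $\sum_tK_tP_t(x)$ is within a factor 4 of the block diagonal form $\sum_tK_tP_t(x_t)$, and the minimax principle applies. □

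One interval would not be enough, even if outliers are allowed as in [15].

PROPOSITION 2.4. *Fix $w$. There are arbitrarily large networks of maximum degree 3, with $\Theta=I$, that have the following property. Delete one row and column of $M$, and let $P$ be positive definite and supported on a triangulated graph with cliques of at most $w$ nodes. If all but $k$ eigenvalues of $P^{-1}M$ lie in $[a,b]$, with $a>0$, then $k+\sqrt{b/a}=\Omega(n^{1/3})$.*

*Proof.* Take a 3-regular expander on $t$ nodes and replace each edge by a path of $t^2$ edges, so that $n=\Theta(t^3)$. The support of $P$ has a clique whose removal separates it into two sides, each containing $\Omega(t)$ expander nodes. By expansion, $\Omega(t)$ of the paths join opposite sides. Keep $\Omega(t)$ of them at distance at least $3t^2$ from each other, from the clique, and from the deleted node.

Each kept path contains an edge $uv$ that crosses between the sides. Let $W$ be the span of the corresponding functions $(1-\operatorname{dist}(\cdot,\{u,v\})/t^2)_+$. Each of these has energy $O(t^{-2})$, and energy at least 4 after its sign is changed on one side. Denoting this sign change by $x\mapsto x'$, we have $P(x')=P(x)$ and $M(x')\ge\Omega(t^2)M(x)$ on $W$.

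If $2k<\dim W$, some nonzero $x\in W$ has both $x$ and $x'$ in the invariant subspace associated with $[a,b]$. Then $M(x')\le(b/a)M(x)$. So either $k=\Omega(t)$ or $b/a=\Omega(t^2)$. □

The idea behind Theorem 2.1 is as follows. We find a basis of linear functionals that nearly diagonalizes both the Laplacian and a diagonal matrix. Their supports overlap, so the sum of their squares is not easy to factor. We therefore let each functional read private copies of its variables, stored at spare nodes. The new functionals are still well conditioned with respect to $M$, and on their common kernel $M$ is controlled by diagonal matrices. Finally, each functional is evaluated along a binary tree, which needs only small cliques.

We use three standard facts; see [7] for the first two and [16, Theorem 1.1] for the third. Nonnegative vectors are regarded as measures, and

$$\operatorname{Var}_\nu(x)=\min_t\sum_v\nu_v(x_v-t)^2.$$

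(F1) Minimizing a connected Laplacian $L$ over some coordinates gives its *Schur complement*, a connected Laplacian on the other nodes. The weight between two remaining nodes does not decrease. The effective resistance $\operatorname{res}(u,v)=\max_x(x_u-x_v)^2/L(x)$ is a metric.

(F2) The *leverage* $\tau_e=w_e\operatorname{res}(u,v)$ of an edge $e=uv$ is its probability of belonging to the weighted random spanning tree. Rooting the tree and assigning each edge to its lower end gives $\tau_e=\tau_e^u+\tau_e^v$, with nonnegative terms and $\sum_{e\ni u}\tau_e^u\le1$ for every $u$.

(F3) Let $Y_e$ be independent random positive semidefinite forms in $d$ variables, with $\sum_e\mathbb EY_e\le Q$. Suppose that each is either deterministic or bounded by $\lambda Q$. For $0<\delta\le1$, with probability at least $1-2de^{-\delta^2/(3\lambda)}$,

$$-\delta Q\le\sum_e(Y_e-\mathbb EY_e)\le\delta Q.$$

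In particular, as in [13], we may *sample* squared terms $a_e(x)^2$ of $Q$: keep each with probability $\pi_e$ and multiply it by $1/\pi_e$. This changes $Q$ by at most $\delta Q$ with high probability if $\pi_e\ge\min\{1,\gamma\ell\delta^{-2}\max_x a_e(x)^2/Q(x)\}$. Here and below, "with high probability" means with failure probability at most any desired fixed power of $1/N$.

## 3. Finding spare nodes.

A leaf attached to $v$ by a heavy edge can serve as a copy of $v$. We show that every network is equivalent to one in which each node either has many such copies or belongs to an easy set.

LEMMA 3.1. *Let $k\lesssim1$ be a positive integer. There is a Laplacian $M_0\asymp M$, with weights at least 1 and total weight at most $N$, whose graph consists of a connected graph $H$ and of disjoint trees hanging from the nodes of $H$. The nodes of $H$ are partitioned into sets $V$ and $X$ so that the following hold.*

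(i) *The tree of each $v\in V$ contains nonroot nodes called* spare, *none of which is an ancestor of another. Give a spare node $z$ the weight $w_z$ of the edge to its father. The spare nodes of $v$ form $k$ disjoint nonempty* bundles, *and the smallest total weight $\mu_v$ of a bundle satisfies $\deg_H(v)\lesssim\mu_v$.*

(ii) *If $x$ vanishes on $V$, then $H(x)\ge\frac12\sum_{u\in X}\deg_H(u)x_u^2$.*

*Degrees are weighted degrees.*

*Proof.* Orient each edge away from the end with the larger share in (F2). The leverages of the edges leaving a node then sum to at most 2. Sampling with $\delta=1/2$ gives, with high probability, a graph whose Laplacian is within a factor 2 of $M$ and in which at most $d_0=O(\ell)$ edges leave each node. Its weights are at least 1 and sum to at most $N$. From now on we only move or delete edges, and parallel edges are kept distinct.

We will use the following contraction rule twice. Let $T$ be a rooted forest of depth $\lesssim1$ in a graph with Laplacian $L$. Suppose that for each $e\in T$ the set $D_e$ of nodes below $e$ has cut weight $\lesssim w_e$. Let $\pi x$ give every node the value of its root. Then

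$$L(x)\asymp L(\pi x)+T(x). \tag{3.1}$$

Indeed, $x-\pi x=\sum_eg_e\mathbf 1_{D_e}$, where $g_e$ is the difference of $x$ across $e$. Each edge is cut by $\lesssim1$ of the sets $D_e$, so $L(x-\pi x)\lesssim T(x)\le L(x)$. The right-hand side of (3.1) is the Laplacian of the contracted graph, placed on the roots, with the trees hanging from it.

Set $K=6k$, $c_1=32Kd_0$, and $c=2kc_1$. Start with singleton parts and scan the edges by nonincreasing weight. Add $e$ to the forest if it joins two distinct parts that both have fewer than $K$ nodes and cut weight at most $cw_e$. The final parts have fewer than $2K$ nodes; root them arbitrarily.

The set $D_e$ is a union of parts that existed just before $e$ was added. Each of them is next merged by an edge of weight at most $w_e$, so its cut weight is at most $cw_e$. Hence (3.1) applies. Let $d_v$ denote degrees in the contracted graph, and call a node *large* if its part has at least $K$ nodes and *small* otherwise.

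For a large node $v$, every edge of its tree has weight at least $d_v/(2c)$, as the last merge shows. At least half of the nodes of a tree have at most two neighbors. So we can choose $k$ pairwise nonadjacent nonroot nodes of this kind. If a chosen node has two edges, move the end of the lighter one across the heavier one. This makes the node a leaf and changes the form by a factor of at most 3. The $k$ leaves are the bundles of $v$.

An edge $e$ between small nodes $u$ and $v$ satisfies

$$w_e<\max\{d_u,d_v\}/c. \tag{3.2}$$

In fact, $e$ was rejected because one of its two parts had cut weight above $cw_e$, and that part was never merged afterwards.

A *star* consists of a small center $v$ and a nonempty set of small leaves $u$. Each leaf has a chosen edge to $v$ of weight at least $d_u/c_1$, and the chosen edges have total weight at least $d_v/c_1$. Take a maximal family of node-disjoint stars and apply (3.1) to it. Let $H$ be the contracted graph, $V$ the set of large nodes and centers, and $X$ the set of uncovered small nodes.

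By (3.2), the edges of a star have weight less than $d_v/c$. Their total is at least $2kd_v/c$, so the leaves contain $k$ disjoint bundles of weight at least $d_v/c$. Since $\deg_H(v)\le(1+c_1)d_v$, this proves (i).

For (ii), charge an edge $u\to v$ inside $X$ to $u$ if its weight is less than $d_u/c_1$, and to $v$ otherwise. A node $v$ receives at most $Kd_0d_v/c_1$ in charges of the first kind. The same bound holds for the second kind: otherwise the heaviest such edge from each neighbor would give another star. So the total charge of $v$ is at most $d_v/16$. Now apply $2|x_ux_v|\le4x_v^2+x_u^2/4$ to each edge, with $v$ the charged end. The off-diagonal part of $H(x)$ then has modulus at most $\frac12\sum_Xd_vx_v^2$. □

## 4. Finding a multilevel basis.

In this section and the next, $L$ is a connected Laplacian on a set $V$ of at most $n$ nodes, and $\mu$ is a measure with $\mu_v\ge1$ and $\mu(V)\le N$. We write $\|x\|^2=\sum_v\mu_vx_v^2$, and likewise on other node sets that carry a measure. We assume that

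$$N^{-2}\operatorname{Var}_\mu(x)\le L(x)\le\omega_0\|x\|^2,\qquad 1\le\omega_0\le2N. \tag{4.1}$$

All constants in these two sections are independent of the number $k$ in Lemma 3.1.

The construction combines familiar devices. As in Owhadi and Scovel [10], it rests on nested averages satisfying a Poincaré inequality and an inverse inequality; these are hypotheses there and have to be produced here. The prolongation is smoothed as in [17], and the basis is obtained by a stable completion in the sense of [3].

### 4.1. One coarsening step.

Let $L$ be any connected Laplacian on a set $Y$ of at most $n$ nodes, with a measure $\mu$ as above. Given disjoint nonempty *clusters* $A\subseteq Y$ with union $D$, let $h_A$ minimize $L$ among the functions equal to 1 on $A$ and to 0 on $D\setminus A$. These functions are nonnegative and sum to 1.

LEMMA 4.1. *For every $\beta>0$ there is a nonempty family of clusters such that*

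(a) $L(h_A)\le3\beta\mu(A)$ *for every cluster;*

(b) $\beta\|y\|^2\le64\big(L(y)+\beta\sum_{a\in D}\mu_ay_a^2\big)$ *for every $y$;*

(c) *for every $y$ there are numbers $t_A$ with*

$$\beta\sum_A\sum_{a\in A}\mu_a(y_a-t_A)^2+L\Big(\sum_At_Ah_A\Big)\lesssim L(y).$$

*Proof.* Consider the potential

$$\Phi=\sum_A\Big[\beta\mu(A)\Big(2-\frac{\log_2|A|}{\ell}\Big)-L(h_A)\Big].$$

Start from the family $\{Y\}$, and apply any of the four moves below that raises $\Phi$ by more than $\beta/(2\ell)$. Since $0<\Phi\le2\beta N$, the process stops after at most $4\ell N$ moves, at a nonempty family.

Let $\hat L$ be the Schur complement on $D$, and let $L_A$ consist of its edges inside $A$. Let $e_a$ be the weight in $\hat L$ from $a$ to the other clusters. Then $L(h_A)=e(A)$. Note that removing nodes from clusters increases none of the minima $L(h_A)$.

The first move deletes a cluster. Its failure gives (a).

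For the next two moves, let $f:A\to[0,1]$ take the value 1 and be supported on at most half of the nodes of $A$. We may split $A$ into $\{f=1\}$ and $\{f=0\}$, discarding its other nodes, or keep only $\{f=0\}$. Bound the new energies by $\hat L(f\mathbf 1_A)$ and $\hat L((1-f)\mathbf 1_A)$, where $\hat L(f\mathbf 1_A)=L_A(f)+\sum_ae_af_a^2$. The failure of the two moves gives

$$\frac{\beta}{2\ell}\,\mu(f=1)\le2L_A(f)+2\beta\mu(0<f<1), \tag{4.2}$$

$$e(f=1)\le L_A(f)+3\beta\mu(f>0). \tag{4.3}$$

For the last move, let $f:Y\to[0,1]$ take the value 1. Remove $\{f>0\}$ from all clusters and add the cluster $\{f=1\}$. Its energy is at most $L(f)$. By (F1), adding it raises the other energies by at most $L(f)$ in total. Hence

$$\tfrac\beta2\,\mu(f=1)\le2L(f)+2\beta\mu(D\cap\{f>0\}). \tag{4.4}$$

These three inequalities are trivial if $f$ does not take the value 1.

We pass to arbitrary functions by Maz'ya's truncation method [8]. For $y\ge0$, $q>1$, and $j\in\mathbb Z$, let $f_j$ be $(y-q^j)/(q^{j+1}-q^j)$ truncated to $[0,1]$. For any Laplacian $L'$ we have $\sum_jq^{2j}L'(f_j)\le L'(y)/(q-1)^2$. At each node,

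$$\sum_{j:f_j=1}q^{2j}\ge\frac{y^2}{q^2(q^2-1)},\qquad\sum_{j:0<f_j<1}q^{2j}\le y^2,\qquad\sum_{j:f_j>0}q^{2j}\le\frac{q^2y^2}{q^2-1}.$$

Apply this to $|y|$ with $q=2$, and sum (4.4) with weights $q^{2j}$. The result is (b).

Now let $y\ge0$ be supported on at most half of $A$. Summing (4.2) with $q=1+1/(24\ell)$, for which $q^2(q^2-1)\le1/(8\ell)$, gives $\beta\sum_A\mu_ay_a^2\le(24\ell)^2L_A(y)$. Summing (4.3) with $q=2$ then gives $\sum_Ae_ay_a^2\lesssim L_A(y)$.

For general $y$, let $t_A$ be a median of its values on $A$. The positive and negative parts of $y-t_A$ yield

$$\sum_{a\in A}(\beta\mu_a+e_a)(y_a-t_A)^2\lesssim L_A(y).$$

Regard $t$ as a function on $D$. Then $\hat L(y-t)\le\sum_AL_A(y)+2\sum_ae_a(y-t)_a^2\lesssim\hat L(y)$. Therefore $L(\sum_At_Ah_A)=\hat L(t)\lesssim\hat L(y)\le L(y)$, which proves (c). □

This proof is effective. Conditions (b) and (c) are inequalities between quadratic forms, so a violating vector can be found by Gaussian elimination. Such a vector produces only $O(n)$ distinct functions $f_j$, and one of them gives an improving move.

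LEMMA 4.2. *There is $b$ with $1\le b\lesssim1$ such that the following holds for every $\omega>0$. There are a set $Y'$ with $|Y'|\le|Y|$, a measure $\pi$ on $Y\times Y'$ with marginals $\mu$ and $\mu'\ge1$, and a matrix $B$ such that, with*

$$(Ry)_A=\frac1{\mu'_A}\sum_a\pi_{aA}y_a,\qquad(Jt)_a=\frac1{\mu_a}\sum_A\pi_{aA}t_A,$$

*we have*

$$\omega\sum_{a,A}\pi_{aA}\big(y_a-(Ry)_A\big)^2\le L(y)/\ell, \tag{4.5}$$

$$RB=I,\qquad0\le B\le bJ\ \text{entrywise},\qquad L(Bt)\le b^2\omega\|t\|^2. \tag{4.6}$$

*Proof.* Let $Y'$ be the family of Lemma 4.1, with $\beta$ to be chosen. Let $\tau_a$ be the expected time to reach $D$ from $a$ for the random walk with generator $-\operatorname{diag}(\mu)^{-1}L$. By (b), the probability of not reaching $D$ by time $s$ is at most $\sqrt Ne^{-\beta s/64}$. Hence $\tau_a\lesssim1/\beta$.

Let $z=\sum_At_Ah_A$ and $g_a=\sum_Ah_A(a)(t_A-z_a)^2$. Both $g$ and $\tau$ vanish on $D$. Outside $D$ they satisfy $(L\tau)_a=\mu_a$ and $(Lg)_a=\sum_{a'}w_{aa'}(z_a-z_{a'})^2$. Therefore

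$$\sum_a\mu_ag_a=\tau^TLg\lesssim L(z)/\beta. \tag{4.7}$$

Given $y$, choose $t$ by (c). Apply (b) to $y-z$ and use (4.7) to obtain

$$\sum_{a,A}\mu_ah_A(a)(y_a-t_A)^2=\|y-z\|^2+\sum_a\mu_ag_a\lesssim L(y)/\beta. \tag{4.8}$$

The sets $\Omega_A=\{h_A>1/2\}$ are disjoint. If $a\in\Omega_A$, assign all its mass to $A$. If $a$ is in none of these sets, put $\pi_{aA}=\mu_ah_A(a)$ for all $A$. In both cases $\pi_{aA}\le2\mu_ah_A(a)$. Means minimize squared deviations, so (4.8) gives (4.5) for a suitable $\beta\asymp\omega$.

Let $\chi_A=(2h_A-1)_+$, and let column $A$ of $B$ be $c_A\chi_A$, where $c_A=\mu'_A/\sum_a\mu_a\chi_A(a)$. Then $RB=I$. We have $h_A\le4h_A(1-h_A)+2\chi_A$. Also, (4.7) with $z=h_A$ and (a) give $\sum_a\mu_ah_A(a)(1-h_A(a))\lesssim\mu(A)$. Since $\chi_A=1$ on $A$, it follows that $c_A\lesssim1$, which gives the entrywise bound. Finally, the supports $\Omega_A$ are disjoint, so

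$$L(Bt)\le2\sum_Ac_A^2t_A^2L(\chi_A)\lesssim\beta\|t\|^2. \qquad\square$$

### 4.2. The hierarchy.

DEFINITION 4.3. *A* stable basis *is a family of $|V|-1$ linear functionals $r_i$ that vanish on constants, with numbers $\rho_i>0$ and polynomially bounded $\lambda_i\le\omega_0$, such that*

$$\sum_i\lambda_i\rho_ir_i(x)^2\asymp L(x),\qquad\sum_i\rho_ir_i(x)^2\asymp\operatorname{Var}_\mu(x). \tag{4.9}$$

PROPOSITION 4.4. *There is a stable basis with $r_i=p_i-q_i$, where $p_i$ and $q_i$ are probability vectors with disjoint supports and*

$$\sum_i\rho_i(p_i+q_i)\lesssim\mu\ \text{entrywise},\qquad\sum_i\lambda_i\rho_i\operatorname{Var}_{p_i+q_i}(x)\lesssim L(x). \tag{4.10}$$

*Proof.* The main task is to keep the losses of successive levels from multiplying.

*The levels.* Let $\delta=1/(2b^2\ell)$ and $\omega_j=\delta^{4j}\omega_0$. Start with $Y_0=V$ and $L_0=L$. Apply Lemma 4.2 to level $j$ with $\omega=\omega_{j+1}$ to obtain $Y_{j+1}$ and its measure, and define the connected Laplacian

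$$L_{j+1}(t)=\min_y\Big\{L_j(y)+\omega\sum_{a,A}\pi_{aA}(y_a-t_A)^2\Big\}. \tag{4.11}$$

Taking $y=0$ shows that $L_{j+1}(t)\le\omega_{j+1}\|t\|^2$. By (4.5),

$$L_{j+1}(Ry)\le(1+1/\ell)L_j(y). \tag{4.12}$$

Let $\mathcal L_j$ be $L_j$ with each row divided by the mass of its node, and put $\Gamma_\nu=\nu(\mathcal L_j+\nu I)^{-1}$. This is a self-adjoint stochastic matrix. The spectral theorem gives

$$L_j(\Gamma_\nu y)\le L_j(y),\qquad\|y-\Gamma_\nu y\|^2\le L_j(y)/\nu,\qquad\|\mathcal L_j\Gamma_\nu y\|^2\le\nu L_j(y).$$

Write $\Gamma=\Gamma_\omega$ and $\Gamma'=\Gamma_{\delta^2\omega_j}$. The minimizer in (4.11) is $\Gamma Jt$, and $\mathcal L_{j+1}=\omega(I-R\Gamma J)$. Define

$$\hat B=\Gamma'B+BR(B-\Gamma'B),\qquad\Pi_{j+1}=\Gamma J+\hat B(I-R\Gamma J).$$

Then $R\hat B=I$ and $R\Pi_{j+1}=I$, and $\Pi_{j+1}$ preserves constants.

*Repeated prolongation.* For $t$ at level $j$, set

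$$\mathcal E(t)=L_j(t)^{1/2},\qquad\mathcal Z(t)=\|\mathcal L_jt\|/\sqrt{\omega_j},\qquad\mathcal N=\mathcal E+2b\mathcal Z.$$

Note that $\mathcal Z\le\mathcal E$. The maps $R$ and $J$ are contractions, and (4.6) gives $\|(B-\Gamma'B)u\|\le b\delta\|u\|$. Consequently

$$\|\hat Bu\|\le2b\|u\|,\qquad\mathcal E(\hat Bu)\le2b\sqrt\omega\,\|u\|,\qquad\mathcal Z(\hat Bu)\le2b^2\delta\sqrt\omega\,\|u\|.$$

Let $t$ be at level $j+1$ and $y=\Gamma Jt$. From (4.11) and $\mathcal L_jy=\omega(Jt-y)$ we get $\mathcal E(y)\le\mathcal E(t)$ and $\mathcal Z(y)\le\delta^2\mathcal E(t)$. Moreover, $\Pi_{j+1}t=y+\hat Bu$ with $\sqrt\omega\|u\|=\mathcal Z(t)$. Hence

$$\mathcal E(\Pi_{j+1}t)\le\mathcal N(t),\qquad\mathcal Z(\Pi_{j+1}t)\le b\delta\,\mathcal N(t),\qquad\|\Pi_{j+1}t\|\le\|t\|+\mathcal N(t)/\sqrt{\omega_{j+1}}.$$

Thus a prolongation multiplies $\mathcal N$ by at most $1+2b^2\delta=1+1/\ell$. At level $j$ we have $\mathcal N(t)\le3b\sqrt{\omega_j}\|t\|$. So for $j=O(\ell)$ and $x=\Pi_1\cdots\Pi_jt$,

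$$L(x)\lesssim\omega_j\|t\|^2,\qquad\|x\|\lesssim\|t\|. \tag{4.13}$$

Successive restriction of this $x$ returns $t$. If $t$ has mean zero, then $\|t\|^2\le\operatorname{Var}_\mu(x)\le N^2L(x)$. For some $j_*=O(\ell)$, this and (4.13) force $t=0$. Hence $Y_{j_*}$ is a single node, and we stop there.

*The functionals.* Given $x$, let $y_0=x$, $y_{j+1}=Ry_j$, and

$$d_j=y_j-\Pi_{j+1}y_{j+1}=(I-\hat BR)(I-\Gamma JR)y_j\in\ker R. \tag{4.14}$$

Up to a constant, $x=\sum_{j<j_*}\Pi_1\cdots\Pi_jd_j$. By (4.13),

$$L(x)\lesssim\sum_j\omega_j\|d_j\|^2,\qquad\operatorname{Var}_\mu(x)\lesssim\sum_j\|d_j\|^2. \tag{4.15}$$

At level $j$ define functionals $\psi_i$ of two kinds.

- For each node $a$ outside all the sets $\Omega_A$, take evaluation at $a$, with $\rho_i=\mu_a$.
- Bisect each $\Omega_A$ recursively by cardinality. For a bisection into $S_1,S_2$, take the difference of the two $\mu$-means, with $\rho_i=\mu(S_1)\mu(S_2)/\mu(S_1\cup S_2)$.

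There are $|Y_j|-|Y_{j+1}|$ functionals, and $\sum_i\rho_i|\psi_{ia}|\le\ell\mu_a$.

Write $d=w+\sum_As_A\mathbf 1_{\Omega_A}$, with $w$ orthogonal to the indicators. Orthogonality of the Haar system gives $\sum_i\rho_i\psi_i(d)^2=\|w\|^2$. If $Rd=0$, then $s_A\mu(\Omega_A)=-\mu'_A(Rw)_A$. Since $\mu'_A\le b\mu(\Omega_A)$ by (4.6), we obtain $\|d\|^2\le(1+b)\|w\|^2$.

Put $r_i(x)=\psi_i(d_j)$ and $\lambda_i=\omega_j$. Over all levels there are $|V|-1$ such functionals, and (4.15) proves the lower bounds in (4.9).

*Locality.* Fix $j$. Call a stochastic matrix $K$ between two levels *local* if it carries the measure of the first to that of the second and

$$\sum_{a,a'}\mu_aK_{aa'}(y_a-y_{a'})^2\lesssim L(x)/\omega_j\qquad\text{for all }x,$$

where $y$ denotes the restrictions of $x$ to those levels. By (4.5) and (4.12), the matrices $R$ and $J$ up to level $j+1$ are local. So are $\Gamma$ and $\Gamma'$, since for $\Gamma_\nu$ the sum equals $2\langle y,y-\Gamma_\nu y\rangle\le2L_j(y)/\nu$. A product of $O(\ell)$ of these matrices is local, by the triangle inequality along the associated Markov chain.

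Expand (4.14) and bound $B$ by $bJ$. The matrix $x\mapsto d_j$ is then bounded entrywise, in modulus, by $b^2$ times a sum of $O(1)$ local matrices. Let $t_i=(y_j)_a$ for evaluation at $a$, and $t_i=(y_{j+1})_A$ for a bisection inside $\Omega_A$. Using (4.5) for the latter, and summing over the levels, we find

$$\sum_v|r_{iv}|\lesssim1,\qquad\sum_i\rho_i|r_{iv}|\lesssim\mu_v,\qquad\sum_{i,v}\lambda_i\rho_i|r_{iv}|(x_v-t_i)^2\lesssim L(x).$$

Finally write $r_i=a_i(p_i-q_i)$, where $0<a_i\lesssim1$. Divide $r_i$ by $a_i$ and multiply $\rho_i$ by $a_i^2$. This gives (4.10), which implies the upper bounds in (4.9). □

## 5. Making the basis sparse.

A node has only polylogarithmically many bundles, so we must limit the number of functionals that read it. We twice use the following observation. Suppose that the $r_i$ are changed by functionals $\Delta_i$ that vanish on constants, with

$$\sum_i\lambda_i\rho_i\Delta_i(x)^2\lesssim\eta L(x),\qquad\sum_i\rho_i\Delta_i(x)^2\lesssim\eta\|x\|^2, \tag{5.1}$$

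where the constants do not depend on $\eta$. By the triangle inequality, the basis remains stable for a sufficiently small $\eta\gtrsim1$.

LEMMA 5.1. *In Proposition 4.4 we may also require that, for some $\alpha\gtrsim1$, each node $v$ has $\lesssim1$ indices $i$ with $0<|r_{iv}|<\alpha$.*

*Proof.* List all the vectors $p_i$ and $q_i$ as $p_j$, with inherited weights $\rho_j$ and $\lambda_j$. Consider

$$Q_1(x,t)=L(x)+\sum_{j,v}\lambda_j\rho_jp_{jv}(x_v-t_j)^2,\qquad Q_2(x,t)=\|x\|^2+\sum_{j,v}\rho_jp_{jv}(x_v-t_j)^2.$$

The first is a connected Laplacian. Split the leverage of its edge $jv$ as $\tau^j_{jv}+\tau^v_{jv}$ by (F2). Discard the pairs with $\tau^j_{jv}>p_{jv}/\eta$; they have $p_j$-mass at most $\eta$ for each $j$. Put $\sigma_{jv}=\tau^v_{jv}+\rho_jp_{jv}/\mu_v$, so that $\sum_j\sigma_{jv}\lesssim1$.

We have $x_v^2\le Q_2/\mu_v$ and $(t_j-p_j(x))^2\le Q_2/\rho_j$. Also $p_j(x)^2\lesssim Q_2/\rho_j$ by (4.10). Thus the term of each remaining pair is $\lesssim(p_{jv}+\sigma_{jv})/\eta$ times the whole form, in both $Q_1$ and $Q_2$.

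Sample these pairs with probabilities $\min\{1,a(p_{jv}+\sigma_{jv})\}$, where $a\asymp\eta^{-3}$ is large enough. Let $s_{jv}$ be the resulting multipliers, with $s_{jv}=0$ on discarded pairs. With high probability, the sampling of the remaining pairs changes each form by at most $\eta$ times itself.

Evaluating this bound at $x=0$ gives $1-2\eta\le\sum_vs_{jv}p_{jv}\le1+\eta$. Let $\tilde p_j$ be $(s_{jv}p_{jv})_v$, normalized to a probability vector.

Now set $t_j=p_j(x)$, so that $Q_1(x,t)\lesssim L(x)$. Apply the bilinear version of the sampling bound to $(x,t)$ and $(0,u)$, and maximize over $u$. The result is

$$\sum_j\lambda_j\rho_j\Big(\sum_{v\text{ not discarded}}(s_{jv}-1)p_{jv}(x_v-t_j)\Big)^2\le\eta^2Q_1(x,t).$$

By Cauchy–Schwarz, the sum of $p_{jv}(x_v-t_j)$ over discarded $v$ has square at most $\eta\operatorname{Var}_{p_j}(x)$. Since $\sum_vp_{jv}(x_v-t_j)=0$, we conclude that

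$$\sum_j\lambda_j\rho_j\big(\tilde p_j(x)-p_j(x)\big)^2\lesssim\eta L(x).$$

The same argument with $Q_2$ gives the second half of (5.1). Fix $\eta$ so that the basis remains stable.

The bounds (4.10) persist. The first follows by evaluating the sampled $Q_2$ at $(\mathbf 1_v,0)$. The second follows from the sampled $Q_1$ at $(x,t)$, because the two centers belonging to $i$ differ by the old $r_i(x)$.

A sampled pair with $\sigma_{jv}<p_{jv}$ has $\tilde p_{jv}\ge\alpha:=1/(4a)$. Every other pair is kept with probability at most $2a\sigma_{jv}$. With high probability, each node therefore has $\lesssim1$ of these. □

A node of large mass may still occur in many functionals of small weight. We let a few of them, the *proxies*, share that node, and use them to cancel it from the others.

PROPOSITION 5.2. *There are an integer $k_0\lesssim1$ and a stable basis with the following property. At most one entry of each $r_i$ is designated as* shared, *and each node occurs in at most $k_0$ nonzero entries that are not shared.*

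*Proof.* Start from Lemma 5.1 and let $\eta$ be a new small parameter. Until $\eta$ is fixed, implied constants do not depend on it. Call an entry *heavy* if $|r_{iv}|\ge\alpha$ and $\rho_i\le\eta\mu_v$. By Lemma 5.1 and (4.10), each node has $\lesssim1/\eta$ nonzero entries that are not heavy.

Since the $r_i$ form a basis, some $x$ with mean zero has $r_i(x)=1$ and all other functionals zero. By (4.9), $\|x\|^2\lesssim\rho_i$, so Cauchy–Schwarz gives

$$\rho_i\sum_vr_{iv}^2/\mu_v\gtrsim1.$$

Together with (4.10), this shows that $\rho_i$ is polynomially bounded. Heavy entries contribute at most $2\eta$ to the sum, and $\rho_i|r_{iv}|/\mu_v\lesssim1$ for all entries. So, for small $\eta$, the other entries of $r_i$ have total modulus $\gtrsim1$. Let $g_i$ be the probability vector proportional to their moduli.

Let $I_i$ be the set of heavy positions of $r_i$; it has at most $2/\alpha$ elements. For every $i$, join all pairs in $I_i$ by edges of weight $\lambda_i\rho_i$. By (4.10), the Laplacian of this multigraph is $\lesssim L$. Taking traces shows that the sum of $\lambda_i\rho_i\operatorname{res}(u,v)$ over the edges inside any set of $s$ nodes is $\lesssim s$, with resistances measured in $L$.

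Call an edge *far* if $\lambda_i\rho_i\operatorname{res}(u,v)>\eta$. By repeatedly removing a node with the fewest far edges, order the nodes so that each has $\lesssim1/\eta$ far edges to later nodes. Delete from $I_i$ each node whose edge of index $i$ to the last node of $I_i$ is far. This changes the sets $I_i$ but not the functionals. Each node is deleted from $\lesssim1/\eta$ sets, and now

$$\lambda_i\rho_i\operatorname{res}(u,v)\le2\eta\qquad(u,v\in I_i).$$

Independently, with probability $\eta$, make each $i$ with $I_i\ne\emptyset$ a proxy for a uniformly random node of $I_i$. By (F3), with high probability,

$$\sum_{i\text{ proxy}}\lambda_i\rho_i\sum_{u,v\in I_i}(x_u-x_v)^2\lesssim\eta L(x),\qquad\sum_{i\text{ proxy}:\,u\in I_i}\rho_i\lesssim\eta\mu_u. \tag{5.2}$$

Indeed, in both sums each term and the total expectation satisfy a bound of the stated kind.

If $i$ is a proxy for $v$, move all its coefficients on $I_i$ to $v$, and call their sum $\theta_i$. Then add $\pm\eta(x_v-g_i(x))$ to $r_i$, choosing the sign so that the new coefficient satisfies $|\theta_i|\ge\eta$. Designate this entry as shared. The moves satisfy (5.1) by (5.2), and the additions satisfy it by (4.10). Fix $\eta\gtrsim1$ so that the basis remains stable.

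Divide the indices into $O(\ell^2)$ classes, within each of which $\rho_i$ and $\lambda_i$ vary by a factor of at most 2. Suppose that $v$ lies in $d$ of the sets $I_i$ of a class. Call $v$ *popular* in that class if $d\ge\gamma\ell/(\alpha\eta)$, with $\gamma$ a large constant. With high probability, every popular node has at least $\alpha\eta d/4$ proxies in the class.

For each nonproxy $i$ and each $v\in I_i$ popular in its class, subtract $(r_{iv}/\theta_j)r_j$ from $r_i$, where $j$ is a proxy for $v$ in that class. Make all these subtractions simultaneously, and spread them evenly so that each proxy is used $\lesssim1$ times.

This transforms the basis by a matrix $I-T$ with $T^2=0$. The matrix $T$ acts within classes, and each of its rows and columns has $\lesssim1$ nonzero entries, all of modulus $\lesssim1$. Thus $I-T$ and its inverse $I+T$ have norm $\lesssim1$ for both weightings in (4.9). The basis is still stable.

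Every nonshared nonzero entry now comes from a nonheavy position, a deleted position, or an unpopular position. A node has $\lesssim1$ such positions, and each has been copied $\lesssim1$ times. □

## 6. Assembling the preconditioner.

Apply Lemma 3.1 with $k=20k_0$. This is not circular, since the bound $k_0$ depends only on $\ell$. If $V$ is empty, Lemma 3.1(ii) applied to a constant vector shows that $H$ is a single node. Then $M_0$ is a tree, and adding 1 to one diagonal entry gives the required $P$. We therefore assume $V\ne\emptyset$.

Let $L$ be the Schur complement of $H$ on $V$, with the masses $\mu_v$ of Lemma 3.1. Effective resistances are at most $n$ and $\deg_H(v)\lesssim\mu_v$, so (4.1) holds with $\omega_0\lesssim1$. Take the basis of Proposition 5.2. For $u\in X$, put $\mu_u=\deg_H(u)$.

### 6.1. The five forms.

Call an edge of a hanging tree *internal* unless it joins a spare node to its father. We use coordinates $(y,\xi,\zeta)$ on $\mathbb R^n$. Here $y$ is the restriction of $x$ to $V\cup X$. The vectors $\xi$ and $\zeta$ contain the differences across the edges above spare nodes and across the internal edges, respectively, each multiplied by the square root of its weight. With $\bar y$ the $\mu$-mean of $y$ over $V$, the form

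$$Q=M_0+\mu(V)\bar y^2=H(y)+\mu(V)\bar y^2+|\xi|^2+|\zeta|^2$$

is positive definite and has polynomially bounded eigenvalues.

At each $v\in V$, reserve the $k_0$ bundles with the fewest nodes. Give each nonshared nonzero entry $r_{iv}$ its own reserved bundle at $v$, and let $\hat x_{iv}$ be the $w$-weighted mean of $x$ on that bundle. For a shared entry, let $\hat x_{iv}=x_v$.

Pair up the nodes of the other bundles within each tree, leaving at most one unpaired. For a pair $a=(z,z')$, set

$$D_a(x)=\frac{x_z-x_{z'}}{\sqrt{1/w_z+1/w_{z'}}}.$$

Give each $i$ its own pair $a(i)$ and define

$$F_i(x)=\sqrt{\lambda_i}\Big(\sqrt{\rho_i}\sum_vr_{iv}\hat x_{iv}+D_{a(i)}(x)\Big).$$

If $F_i$ involves $n_i$ nodes, give it $2n_i-1$ further pairs, called *auxiliary*.

There are enough pairs. If the reserved bundles of $v$ contain $s_v\ge1$ nodes, the other bundles supply at least $9s_v$ pairs. The total demand is $\sum_i2n_i\le2\sum_vs_v+6|V|$.

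Now let

$$P_1=|\zeta|^2,\quad P_2=\sum_{a\text{ auxiliary}}D_a^2,\quad P_3=\sum_iF_i^2,\quad P_4=\sum_{v\in V\cup X}\mu_vx_v^2,\quad P_5=\sum_{z\text{ spare}}w_zx_z^2.$$

LEMMA 6.1. *These forms and $Q$ satisfy the hypotheses of Lemma 2.3, with $c\lesssim1$ and $\Lambda$ polynomially bounded.*

*Proof.* All coefficients are at most $N^{O(1)}$, which gives $\Lambda$. The nonzero eigenvalues of $P_1$ relative to $Q$ equal 1.

On $W_1$, a spare node $z$ of $v$ has $x_z=y_v+\xi_z/\sqrt{w_z}$. The $D_a$ are therefore unit functionals of $\xi$ with disjoint supports, and the nonzero eigenvalues of $P_2$ also equal 1.

On $W_2$ we have

$$F_i=\sqrt{\lambda_i}\big(\sqrt{\rho_i}\,r_i(y)+\nu_i(\xi)\big).$$

The functionals $\nu_i$ have disjoint supports, which avoid the auxiliary pairs. By (4.9),

$$1\le|\nu_i|^2\le1+\rho_i\sum_vr_{iv}^2/\mu_v\lesssim1.$$

The nonzero eigenvalues of $P_3$ are those of the Gram matrix of the $F_i$ in the norm dual to $Q$ on $W_2$. This matrix is the sum of two terms. One is the Gram matrix of the $\sqrt{\lambda_i\rho_i}\,r_i$ in the norm dual to $L$; its eigenvalues are $\asymp1$, by (4.9) and linear independence. The other is $\operatorname{diag}(\lambda_i|\nu_i|^2)$, which is nonnegative and $\lesssim I$. Hence the eigenvalues of the sum are $\asymp1$.

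On $W_3$ we have $\sqrt{\rho_i}\,r_i(y)=-\nu_i(\xi)$. By (4.9), the variance of $y$ on $V$ is $\lesssim|\xi|^2$, so $\sum_V\mu_vy_v^2\lesssim Q$. Split $y=y^V+y^X$ according to support. Lemma 3.1 gives

$$\sum_X\mu_uy_u^2\le2H(y^X)\le4H(y)+4H(y^V)\lesssim Q.$$

Thus $P_4\lesssim Q$ on $W_3$. Conversely, any $y$ extends to a vector of $W_3$ by choosing $\xi$ on the pairs $a(i)$ alone, with $|\xi|^2=\sum_i\rho_ir_i(y)^2$. This extension has $Q\lesssim P_4$. So the nonzero eigenvalues of $P_4$ on $W_3$ are $\asymp1$.

On $W_4$, both $y$ and $\zeta$ vanish. Hence $P_5=|\xi|^2=Q$ there, and $W_5=\{0\}$. □

We may therefore choose polynomially bounded weights $K_t$, with $K_5=1$, so that $P^\circ=\sum_tK_tP_t$ has its spectrum relative to $Q$ in five intervals of ratio $\lesssim1$. We remain free to increase the ratios $K_t/K_{t+1}$ polynomially.

### 6.2. Reducing the cliques.

Each square $F_i^2$ creates a large clique. We replace it by a binary tree of small ones, storing partial sums in the auxiliary pairs.

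*Proof of Theorem 2.1.* For each $i$, take a balanced binary tree whose leaves are the $n_i$ terms of $F_i$, one for each node involved. Identify its $2n_i-1$ vertices with the auxiliary pairs of $i$. Let $h(a)\le\ell$ be the height of a vertex $a$, and let $s_a(x)$ be the sum of the terms below it. For a small $\eta>0$, put $u_a=4^{h(a)}D_a/\eta$ and

$$g_a=\begin{cases}u_a-s_a&\text{if $a$ is a leaf},\\ 4^{-h(a)}(u_a-u_{a'}-u_{a''})&\text{if $a$ has sons $a',a''$}.\end{cases}$$

With $o(i)$ the root of the $i$th tree, define

$$P=K_1P_1+K_2\eta^2\sum_ag_a^2+K_3\sum_iu_{o(i)}^2+K_4P_4+P_5. \tag{6.1}$$

*The spectrum.* Let $\sigma_a=4^{-h(a)}(u_a-s_a)$. Then

$$g_a=\sigma_a-\sum_{a'\text{ son of }a}4^{h(a')-h(a)}\sigma_{a'},\qquad u_{o(i)}=F_i+4^{h(o(i))}\sigma_{o(i)}.$$

The first identity gives $|g-\sigma|\le|\sigma|/2$. If $K_2\eta^2\ge16^\ell K_3$, the sum of the second and third terms of (6.1) is therefore within an absolute constant factor of $K_2\eta^2|\sigma|^2+K_3P_3$.

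Define a linear map $x\mapsto\tilde x$ as follows. For each auxiliary pair $a=(z,z')$, subtract

$$\eta\,4^{-h(a)}s_a(x)\sqrt{1/w_z+1/w_{z'}}$$

from the values at $z$ and at its descendants in the hanging tree. Then $D_a(\tilde x)=\eta\sigma_a(x)$. No spare node is an ancestor of another, so $P_1$, $P_3$, and $P_4$ are unchanged.

We have $|\tilde x-x|\le\eta N^{O(1)}|x|$. The forms $Q$ and $P_5$ are at most $N^{O(1)}|x|^2$, while $Q$ and $P^\circ$ are at least $N^{-O(1)}|x|^2$. None of these exponents depends on $K_1$ or $K_2$. Choose $K_4$ and $K_3$, then $\eta$ as a small enough power of $1/N$, and then $K_2$ and $K_1$ large enough. Up to absolute constant factors, $P(x)$ equals $P^\circ(\tilde x)$ and $Q(x)$ equals $Q(\tilde x)$.

The map is invertible, so the minimax principle places the spectrum of $P$ relative to $Q$ in five intervals of ratio $\lesssim1$. The same holds relative to $M+\mu(V)\bar y^2\asymp Q$.

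Pass to reciprocals, remove the rank-one term, and delete one row and column. By interlacing, these last two operations put at most two eigenvalues in each of the four gaps, at most two below the lowest interval, and none above the highest. All eigenvalues are polynomially bounded, since those of $P$ and of the reduced $M$ are. This proves (ii).

*The support.* Let $S$ join every two nodes that occur in the same square in (6.1). In the $i$th binary tree, an inner vertex gives a clique on three pairs, and a leaf gives a clique on one pair and one node of $F_i$. These cliques are glued along pairs in the pattern of a tree. They form a triangulated graph $S_i$ with cliques of at most six nodes.

Different graphs $S_i$ have no spare node in common, and each contains at most one node of $V$, its shared entry. The other edges of $S$ are the internal edges. These form a forest, each component of which contains exactly one node that is spare or belongs to $H$. Thus every cycle of $S$ lies in one $S_i$, and $S$ is triangulated with cliques of at most six nodes.

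To find the BCT, arrange the nodes of $S_i$ in a rooted tree of height $O(\log n)$. The shared node, if any, is on top. The pairs follow the binary tree, with the two nodes of a pair consecutive, and the spare nodes of $F_i$ lie below their leaves. Joining every node to all its ancestors gives a supergraph of $S_i$. This is a BCT of depth $O(\log n)$: take the star from the top node as the first level, and recurse on the subtrees. Add the internal edges to the first level, and connect the components through their top nodes. This proves (i), and (iii) follows from Lemma 2.2.

Finally, the local search of Lemma 4.1 makes at most $4\ell N$ moves on each of $O(\ell)$ levels. All other steps are greedy procedures, random sampling, or linear algebra in dimension $O(n)$. The total cost is $N^{O(1)}$, and a union bound gives the stated success probability. □

## 7. Conclusion and directions for future work.

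Every connected weighted network has a triangulated preconditioner that costs as little to factor and apply as a tree, up to a constant factor, and for which PCG in exact arithmetic needs only polylogarithmically many iterations in $m$ and $U$. Proposition 2.4 shows that this cannot be detected from the condition number, even after outliers are removed.

Three questions remain. The first is how much of the gain survives when the support must be a subgraph of $G$, as in [4]. The second is whether the preconditioner can be constructed in nearly linear time, which would be needed inside an interior point method; this requires, among other things, a fast version of Lemma 4.1. The third is the behavior in floating point arithmetic. The five scales differ by polynomial factors, and we have not analyzed the precision that they require.

## REFERENCES

[1] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, Cambridge, UK, 1994.

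[2] E. Boman and B. Hendrickson, *On Spanning Tree Preconditioners*, manuscript, Sandia National Laboratories, 2001.

[3] J. M. Carnicer, W. Dahmen, and J. M. Peña, *Local decomposition of refinable spaces and wavelets*, Appl. Comput. Harmon. Anal., 3 (1996), pp. 127–153.

[4] A. Frangioni and C. Gentile, *New preconditioners for KKT systems of network flow problems*, SIAM J. Optim., 14 (2004), pp. 894–913.

[5] R. Kyng and S. Sachdeva, *Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple*, in Proceedings of the 57th IEEE Symposium on Foundations of Computer Science, 2016, pp. 573–582.

[6] Y. T. Lee, R. Peng, and D. A. Spielman, *Sparsified Cholesky Solvers for SDD Linear Systems*, preprint, arXiv:1506.08204, 2015.

[7] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, New York, 2016.

[8] V. G. Maz'ya, *Sobolev Spaces*, Springer, Berlin, 1985.

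[9] M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput., 21 (2000), pp. 1969–1972.

[10] H. Owhadi and C. Scovel, *Universal Scalable Robust Solvers from Computational Information Games and Fast Eigenspace Adapted Multiresolution Analysis*, preprint, arXiv:1703.10761, 2017.

[11] M. Resende and G. Veiga, *An implementation of the dual affine scaling algorithm for minimum-cost flow on bipartite uncapacitated networks*, SIAM J. Optim., 3 (1993), pp. 516–537.

[12] D. Rose, *Triangulated graphs and the elimination process*, J. Math. Anal. Appl., 32 (1970), pp. 597–609.

[13] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput., 40 (2011), pp. 1913–1926.

[14] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 835–885.

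[15] D. A. Spielman and J. Woo, *A Note on Preconditioning by Low-Stretch Spanning Trees*, preprint, arXiv:0903.2816, 2009.

[16] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[17] P. Vaněk, J. Mandel, and M. Brezina, *Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems*, Computing, 56 (1996), pp. 179–196.
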